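# Minimal Counterfactuals, One World at a Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finkbeiner and Siber extended Quantified Propositional Temporal Logic (QPTL) with four counterfactual conditionals and their minimal versions. They showed that satisfiability and the checking of lasso-shaped traces are decidable when the universe and the similarity preorders are defined in QPTL. The difficulty is that minimality quantifies over arbitrary sets of traces. We give a short proof of their theorem, based on one observation that applies to all four conditionals over any preorder: if the antecedent of a true conditional can be enlarged while keeping it true, then it can be enlarged by a single world. This turns the definitions directly into QPTL formulas, with no separate encoding of minimality for each operator and no hyperlogic.

## 1 Introduction

Counterfactuals explain an execution by describing what would have happened in similar executions. Take a trace $t$ of a server that is never restarted. The statement "had the server ever been restarted, it would have been restarted exactly once" combines Lewis' conditional [10] with temporal operators:

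$$t \models (\mathsf F\, r) \mathbin{\Box\!\!\to} \mathit{once}.$$

In causal analysis one also wants the statement to be *minimal*, meaning that it fails for every strictly weaker antecedent. Finkbeiner and Siber [5] introduced the logic $\mathrm{QPTL}_{cf}$ to express such statements. Their main result is that its satisfiability problem and its trace-checking problem for lasso-shaped traces are decidable, provided that the universe and the similarity preorders are given by QPTL formulas [5, Theorems 15 and 16]. The preorders need not be total, and closest traces need not exist.

An ordinary conditional quantifies over traces, which QPTL can simulate. A minimal conditional quantifies over *sets* of traces, and removing this quantifier is the substance of the theorem. The original proof does so by describing the shape of the antecedents that cannot be enlarged [5, Lemma 14]. This takes four different formulas, each with its own analysis of closer, farther and incomparable worlds. The formulas are then passed to HyperQPTL model checking.

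We show that the shape of these antecedents is not needed. Each conditional stays true when its antecedent gains worlds that satisfy the consequent, and when it loses worlds that violate the consequent. It follows in two steps that, for each of the four conditionals $\leadsto$,

$$A \leadsto_{\min} B \quad\text{iff}\quad A\leadsto B \text{ and there is no world } x\notin A \text{ with } A\cup\{x\}\leadsto B .$$

The right-hand side just uses the definition of $\leadsto$ twice, so it can be written in QPTL. The only external result in our proof is the decidability of plain QPTL, which is the special case of the theorem without counterfactuals.

**Contributions.**

- We reduce minimality to a test on single worlds, uniformly for the four conditionals and over arbitrary preorders (Section 3).
- For QPTL-definable universes and similarity preorders, we translate $\mathrm{QPTL}_{cf}$ into QPTL and obtain both decidability results of [5] (Section 4.1).
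- We check that no strength is lost in our reading of the definitions. In particular, if minimality ranged only over QPTL formulas, then satisfiability, with the similarity relation as part of the input, would be undecidable (Section 4.2).

Section 2 recalls QPTL. Appendix A contains the complete decidability proof. Appendix B supports only the last item above and is not used in that proof.

**Related Work.** Apart from [5], we know of no proof that covers all four minimal conditionals. The closest later result is due to Finkbeiner, Frenkel, Metzger and Siber [4], who characterize a temporal cause as the complement of an upward closure (see also [3]). This essentially handles the minimal 'Might' conditional, whose antecedent is unique. Uniqueness also holds for the minimal temporal sufficient reasons of Frenkel and Rutman Moshe [7], but it fails for 'Would' (Example 7). The epistemic logic of Finkbeiner and Siber [6] allows nested conditionals but has no minimal ones.

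Our ingredients have precedents. Reading a conditional as a comparison between the worlds that confirm it and those that refute it goes back to Lewis [10]. Halpern [9] develops this view for partial preorders, where he calls the resulting monotonicity *orderliness*; see also Friedman and Halpern [8]. Lemma 4 is a version of that property. Testing extremality one element at a time is standard for monotone predicates [11], although it does not apply directly here (Example 7). Replacing trace quantifiers by propositional ones is a known technique for hyperlogics [13]. What we add is the step from orderliness to the single-world test.

## 2 Temporal Logics

A *trace* over a finite set $AP$ of propositions is a sequence $t=t[0]t[1]\ldots\in(2^{AP})^\omega$. We use LTL with its usual semantics and write $\mathsf X,\mathsf U,\mathsf F,\mathsf G$ for 'Next', 'Until', 'Eventually' and 'Globally'.

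A QPTL formula is an LTL formula preceded by quantifiers $\exists q$ and $\forall q$. Each ranges over all ways of assigning a truth value to the proposition $q$ at every position. We write $\mathcal L(\varphi)$ for the set of traces satisfying $\varphi$. We freely apply Boolean connectives and further quantifiers to QPTL formulas, since the usual prenexing rules move all quantifiers back to the front.

**Fact 1** (Büchi [2]; Sistla [14]; Sistla, Vardi and Wolper [15]). *Satisfiability of QPTL formulas is decidable.*

A trace is *lasso-shaped*, or a *lasso*, if it has the form $t=uv^\omega$ with $|u|=m\ge 0$ and $|v|=k\geq 1$. It is then the only model of

$$\lambda_t \;=\; \bigwedge_{i<m+k}\mathsf X^i\Big(\bigwedge_{a\in t[i]}a\;\wedge\bigwedge_{a\in AP\setminus t[i]}\neg a\Big)\;\wedge\;\mathsf X^m\,\mathsf G\bigwedge_{a\in AP}\big(a\leftrightarrow \mathsf X^k a\big).$$

## 3 Counterfactuals

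This section involves no temporal logic. We recall the conditionals (Section 3.1), state their monotonicity (Section 3.2) and derive the single-world test (Section 3.3). Throughout, $\mathcal U$ is an arbitrary set of *worlds*, called the *universe*, and a *property* is a subset of $\mathcal U$.

### 3.1 Similarity and the Four Conditionals

Conditionals are evaluated at a reference world $W$. Its *similarity relation* $\le_W$ is a preorder on $\mathcal U$, where $y\le_W z$ means that $y$ is at least as close to $W$ as $z$ is. In [5], $W$ is also a minimum of this preorder, but we will not need that. We fix $W$ and omit it from the notation.

**Example 2.** Let $\mathcal U$ consist of all traces over $\{r\}$, and identify each trace with the set of times at which a restart $r$ occurs. Compare traces by inclusion of the sets of positions where they differ from the reference trace. For the server that is never restarted, the reference world is $\emptyset$ and $\le$ is inclusion on subsets of $\mathbb N$. This order is neither total nor well-founded.

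**Definition 3** (Conditionals [5, 10]). For an antecedent $A\subseteq\mathcal U$ and a consequent $B\subseteq\mathcal U$, the conditionals 'Would', 'Universal Would', 'Might' and 'Existential Might' are given, in this order, by

$$
\begin{aligned}
A \mathbin{\Box\!\!\to} B &\quad\text{iff}\quad A=\emptyset\ \text{ or }\ \exists y\in A.\ \forall z\in A.\ (z\le y\Rightarrow z\in B),\\
A \mathbin{\Box\!\!\to^{\forall}} B &\quad\text{iff}\quad \forall w\in A.\ \exists y\in A.\ y\le w\ \wedge\ \forall z\in A.\ (z\le y\Rightarrow z\in B),\\
A \mathbin{\Diamond\!\!\to} B &\quad\text{iff}\quad \text{not } A \mathbin{\Box\!\!\to} (\mathcal U\setminus B),\\
A \mathbin{\Diamond\!\!\to^{\exists}} B &\quad\text{iff}\quad \text{not } A \mathbin{\Box\!\!\to^{\forall}} (\mathcal U\setminus B).
\end{aligned}
$$

The last two lines are the duality laws from which [5] derives these operators. From now on, $\leadsto$ stands for any of the four conditionals.

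### 3.2 Monotonicity

The worlds in $A\cap B$ speak for a conditional, and those in $A\setminus B$ speak against it. Gaining the former and losing the latter does no harm.

**Lemma 4.** *If $A\leadsto B$, $\;A\cap B\subseteq A'\cap B$ and $A'\setminus B\subseteq A\setminus B$, then $A'\leadsto B$.*

### 3.3 Minimal Counterfactuals

**Definition 5** (Minimal conditionals [5]). $A\leadsto_{\min}B$ holds iff $A\leadsto B$ and there is no property $A'\supsetneq A$ with $A'\leadsto B$.

A minimal conditional thus has an inclusion-maximal antecedent. The next lemma removes the quantifier over $A'$.

**Lemma 6.** *$A\leadsto_{\min}B$ holds iff $A\leadsto B$ and there is no $x\in\mathcal U\setminus A$ with $A\cup\{x\}\leadsto B$.*

The idea is to look at the new worlds of a larger antecedent $A'$. If one of them satisfies $B$, we add it to $A$. If none does, we delete all but one of them from $A'$. Lemma 4 permits both moves.

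**Example 7.** In Example 2, let $B$ be the set of singletons, defined by $\mathit{once}=\neg r\,\mathsf U\,(r\wedge\mathsf X\mathsf G\neg r)$. 'Universal Would' holds for $A=\mathcal L(r)$ and for the larger antecedent $A'=\mathcal L(\mathsf F r)$. It fails for the intermediate antecedent obtained by adding the world $\{1,2\}$ to $A$. So the new world cannot be chosen arbitrarily, and the argument above chooses a singleton such as $\{1\}$. The conditional with antecedent $A'$ is minimal: the only missing world is $\emptyset$, and adding it makes the conditional false.

Now let $B$ consist of the sets with exactly two elements. For all $i\ne j$, the antecedent $\mathcal U\setminus\{\emptyset,\{i\},\{j\}\}$ satisfies 'Would', with witness $\{i,j\}$. None of the three missing worlds can be added. By Lemma 6, infinitely many antecedents therefore satisfy minimal 'Would' for this consequent.

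**Remark 8.** Lemma 6 also repairs a slip in the formula for minimal 'Would' printed in the proof of [5, Lemma 14]. Take four worlds ordered by $W<p<q_1$ and $W<q_2$, and let $A=B=\{q_1,q_2\}$. That formula holds with its variable $W^c$ set to $q_1$. Yet the conditional is not minimal, because $q_2$ witnesses $A\cup\{p\}\mathbin{\Box\!\!\to}B$.

## 4 Temporal Counterfactuals

We now take the worlds to be traces. Section 4.1 derives decidability, and Section 4.2 discusses the points at which the definitions could be read differently.

### 4.1 From QPTL With Counterfactuals to QPTL

A $\mathrm{QPTL}_{cf}$ formula is a Boolean combination of QPTL formulas and of conditionals $\varphi\leadsto\psi$ and $\varphi\leadsto_{\min}\psi$, where $\varphi$ and $\psi$ are QPTL formulas. It is interpreted in a *QPTL frame*, by which we mean a pair $(\upsilon,\rho)$ of QPTL formulas as follows.

- The formula $\upsilon$ is over $AP$ and defines the universe $\mathcal U=\mathcal L(\upsilon)$.
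- The formula $\rho$ is over three disjoint copies of $AP$. We put $y\le_t z$ iff $\rho$ holds when the copies are interpreted by $t$, $y$ and $z$. As a similarity relation, $\le_t$ must be a preorder on $\mathcal U$ for every $t\in\mathcal U$.

At a trace $t\in\mathcal U$, a conditional is evaluated by Definitions 3 and 5, using $\le_t$, $A=\mathcal L(\varphi)\cap\mathcal U$ and $B=\mathcal L(\psi)\cap\mathcal U$. A formula is *satisfiable* if it holds at some $t\in\mathcal U$.

After Lemma 6, every quantifier in this semantics ranges over single traces. A quantifier over traces is a block of propositional quantifiers, which gives the following translation.

**Lemma 9.** *Given a QPTL frame and a $\mathrm{QPTL}_{cf}$ formula $\xi$, one can compute a QPTL formula $\xi^*$ such that $t\models\xi$ iff $t\models\xi^*$, for all $t\in\mathcal U$.*

The main theorem then follows from Fact 1.

**Theorem 10** (Finkbeiner and Siber [5, Theorems 15 and 16]). *Given a QPTL frame and a $\mathrm{QPTL}_{cf}$ formula $\xi$, it is decidable (a) whether $\xi$ is satisfiable, and (b) whether a given lasso $t\in\mathcal U$ satisfies $\xi$.*

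### 4.2 Variants of the Definitions

**Reference traces outside the universe.** The proofs of the lemmas never use that the reference world lies in $\mathcal U$. If $\le_t$ is a preorder on $\mathcal U$ for every trace $t$, then Theorem 10 also holds with arbitrary reference traces. One simply omits the conjunct $\upsilon$ in its proof.

**Comparing antecedents outside the universe.** One may let antecedents be sets of arbitrary traces and compare them by inclusion, while still evaluating conditionals within $\mathcal U$. Traces outside $\mathcal U$ can then always be added. Minimality in this sense is therefore Definition 5 together with the validity of $\upsilon\vee\varphi$. The latter is expressed by the universal closure of $\upsilon\vee\varphi$, so the translation gains one conjunct and Theorem 10 still holds.

**Sets or formulas.** In Definition 5, $A'$ is an arbitrary set of worlds. This agrees with the proof of [5, Lemma 14], which adds worlds to an antecedent without any definability constraint. Since [5] denotes the larger antecedent by a formula $\varphi'$, one might instead require $A'$ to be QPTL-definable. That reading gives the same trace-checking problem, but it makes the satisfiability theorem false.

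**Proposition 11.** *Suppose that $A'$ in Definition 5 is restricted to QPTL-definable sets. Then (i) in every QPTL frame, the truth values of $\mathrm{QPTL}_{cf}$ formulas on lassos are unchanged, and (ii) satisfiability, with the frame as part of the input, is undecidable.*

## 5 Conclusion

Over any preorder, minimality of each of the four conditionals can be tested one world at a time. For QPTL-definable universes and similarity preorders, this makes $\mathrm{QPTL}_{cf}$ effectively equivalent to QPTL, and decidability follows. The proof of Lemma 6 uses nothing about a conditional except the monotonicity of Lemma 4. The same route is therefore open for any further conditional that has this property and a first-order definition.

## A Proofs

**Lemma 4.** *If $A\leadsto B$, $\;A\cap B\subseteq A'\cap B$ and $A'\setminus B\subseteq A\setminus B$, then $A'\leadsto B$.*

*Proof.* Write ${\uparrow}X=\{y\in\mathcal U\mid x\le y\text{ for some }x\in X\}$, and put

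$$N=A\setminus B,\qquad S=(A\cap B)\setminus{\uparrow}N .$$

By reflexivity, $S=A\setminus{\uparrow}N$. So $S$ is the set of $y\in A$ such that every $z\in A$ with $z\le y$ lies in $B$. Hence 'Would' says that $A=\emptyset$ or $S\neq\emptyset$, and 'Universal Would' says that $A\subseteq{\uparrow}S$. In both conditions we may replace $A$ by its subset $N$:

$$A\mathbin{\Box\!\!\to}B\iff N=\emptyset\text{ or }S\ne\emptyset,\qquad\qquad A\mathbin{\Box\!\!\to^{\forall}}B\iff N\subseteq{\uparrow}S .$$

Indeed, $N=\emptyset$ implies $S=A$, and $N\subseteq{\uparrow}S$ implies $A\subseteq S\cup{\uparrow}N\subseteq{\uparrow}S$ because $\le$ is a preorder.

Passing from $A$ to $A'$ can only shrink $N$ and enlarge $A\cap B$, so it can only enlarge $S$. Both displayed conditions are therefore preserved.

Finally, the two inclusions in the hypothesis are unchanged if we swap $A$ with $A'$ and replace $B$ by $\mathcal U\setminus B$. The claim for the two 'Might' conditionals thus follows by contraposition. ∎

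**Lemma 6.** *$A\leadsto_{\min}B$ holds iff $A\leadsto B$ and there is no $x\in\mathcal U\setminus A$ with $A\cup\{x\}\leadsto B$.*

*Proof.* The direction from left to right is immediate. For the converse, suppose that $A\leadsto B$ and $A'\leadsto B$ with $A'\supsetneq A$. We find $x\in A'\setminus A$ with $A\cup\{x\}\leadsto B$.

- If some $x\in A'\setminus A$ lies in $B$, apply Lemma 4 to pass from $A$ to $A\cup\{x\}$.
- Otherwise $A'\cap B=A\cap B$. Take any $x\in A'\setminus A$ and apply Lemma 4 to pass from $A'$ to $A\cup\{x\}$. ∎

**Lemma 9.** *Given a QPTL frame and a $\mathrm{QPTL}_{cf}$ formula $\xi$, one can compute a QPTL formula $\xi^*$ such that $t\models\xi$ iff $t\models\xi^*$, for all $t\in\mathcal U$.*

*Proof.* It suffices to translate a single conditional. Definition 3 expresses $t\models\varphi\leadsto\psi$ by a first-order formula $C$, with quantifiers over $\mathcal U$ and atoms of the forms $y\models\varphi$, $y\models\psi$ and $y\le_t z$. Let $x$ be a new variable. Obtain $C_x$ from $C$ by replacing every antecedent atom $y\models\varphi$ with $(y\models\varphi)\vee(y=x)$. By Lemma 6, $t\models\varphi\leadsto_{\min}\psi$ is expressed by

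$$C\ \wedge\ \neg\exists x.\ \big(x\not\models\varphi\ \wedge\ C_x\big).$$

To write these formulas in QPTL, give each variable $y$ a fresh copy $AP_y=\{a_y\mid a\in AP\}$ of the propositions. For a QPTL formula $\chi$, let $\chi_y$ be $\chi$ with its free propositions renamed to $AP_y$. Keep the Boolean connectives, read $\forall$ as $\neg\exists\neg$, and translate as follows.

| First-order formula | QPTL formula |
|---|---|
| $y\models\chi$ | $\chi_y$ |
| $y\le_t z$ | $\rho$ with its three copies renamed to $AP$, $AP_y$, $AP_z$ |
| $y=x$ | $\mathsf G\bigwedge_{a\in AP}(a_y\leftrightarrow a_x)$ |
| $\exists y.\ \theta$ | $\exists (a_y)_{a\in AP}.\ (\upsilon_y\wedge\theta^*)$, where $\theta^*$ translates $\theta$ |

An assignment to $AP_y$ at all positions is exactly a trace $y$, and $\upsilon_y$ says that $y\in\mathcal U$. By structural induction, the translation therefore preserves truth when $AP$ is interpreted by $t$. No quantifier occurs under a temporal operator, so prenexing yields a QPTL formula. ∎

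**Theorem 10.** *Given a QPTL frame and a $\mathrm{QPTL}_{cf}$ formula $\xi$, it is decidable (a) whether $\xi$ is satisfiable, and (b) whether a given lasso $t\in\mathcal U$ satisfies $\xi$.*

*Proof.* By Lemma 9, (a) asks whether $\upsilon\wedge\xi^*$ is satisfiable, and (b) asks whether $\lambda_t\wedge\xi^*$ is satisfiable. Both are decidable by Fact 1. ∎

## B Minimality Over Formulas

This appendix is not needed for Theorem 10. It uses three standard facts.

- QPTL, monadic second-order logic (MSO) over $(\mathbb N,<)$ and Büchi automata effectively define the same languages [2, 15].
- Every nonempty language of this kind contains a lasso [2].
- It is undecidable whether a deterministic two-counter machine halts when started with zero counters [12].

Bojańczyk et al. [1] showed that MSO with a quantifier over ultimately periodic sets is undecidable. We borrow their way of expressing boundedness. We give a direct reduction because only a restricted quantifier pattern is available here.

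**Proposition 11.** *Suppose that $A'$ in Definition 5 is restricted to QPTL-definable sets. Then (i) in every QPTL frame, the truth values of $\mathrm{QPTL}_{cf}$ formulas on lassos are unchanged, and (ii) satisfiability, with the frame as part of the input, is undecidable.*

*Proof of (i).* Suppose that $A\leadsto B$ holds at a lasso $t$, and that it also holds for some larger antecedent. We must find a definable one. By Lemma 6, the set of $x\in\mathcal U\setminus A$ with $A\cup\{x\}\leadsto B$ is nonempty. It is QPTL-definable, by the formula $\exists(a)_{a\in AP}.\,(\lambda_t\wedge\upsilon_x\wedge\neg\varphi_x\wedge C_x^*)$ over $AP_x$. So it contains a lasso $x$, and $A\cup\{x\}$ is definable.

*Proof of (ii).* We first express quantifiers over lassos, and then use them to encode halting.

*Quantifiers over lassos.* Let $\kappa$ be a QPTL formula, and let $R_1,R_2$ be QPTL-definable binary relations on traces. Add two propositions $e_1,e_2$ on which none of these depend, and let $\mathcal U$ contain all traces. Relative to $t$, give a trace $y$

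- rank 0 if $y=t$;
- rank 2 if $y\neq t$ and, for some $i$, both $y[0]\cap\{e_1,e_2\}=\{e_i\}$ and $R_i(t,y)$ hold;
- rank 1 otherwise.

Comparing ranks gives a QPTL-definable total preorder $\le_t$ with unique minimum $t$.

Let $t\models e_1\wedge e_2$ and $A=\mathcal L(\neg e_i)$. Trivially $A\mathbin{\Box\!\!\to}A$. The least rank in $A$ is 1, since $t\notin A$ and $\emptyset^\omega\in A$. For $A'\supsetneq A$, it follows that $A'\mathbin{\Box\!\!\to}A$ iff all traces in $A'\setminus A$ have rank 2. A definable $A'$ of this kind exists iff some lasso outside $A$ has rank 2, that is, iff $R_i(t,y)$ holds for some lasso $y$.

Put $\mu_i=(\neg e_i\mathbin{\Box\!\!\to_{\min}}\neg e_i)$. Under the restricted reading, $\kappa\wedge e_1\wedge e_2\wedge\neg\mu_1\wedge\mu_2$ is thus satisfiable iff there is a trace $t\models\kappa$ such that

$$R_1(t,y)\text{ holds for some lasso }y,\quad\text{and}\quad R_2(t,y)\text{ holds for no lasso }y. \tag{$*$}$$

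*Encoding halting.* Let $M$ be a deterministic two-counter machine that decrements only positive counters. In $t$, a proposition $s$ marks positions $s_0<s_1<\cdots$, and the block $[s_n,s_{n+1})$ encodes a configuration. Its first position carries a control state. For $j=1,2$, a proposition $c_j$ holds on exactly the first $u_n^j$ positions of the block, where $u_n^j<s_{n+1}-s_n$. Neither $c_j$ holds before $s_0$.

The formula $\kappa$ says that $t$ has this form, that infinitely many blocks carry the halting state, and that each halting block is followed by the initial configuration. It also says that each non-halting block $n$ is followed by the control state that $M$ prescribes. That state, and the prescribed counter changes $\delta_n^j\in\{-1,0,1\}$, depend only on the state of block $n$ and on which $u_n^j$ are zero.

For a trace $y$, let $Y\subseteq\mathbb N$ be the set of positions where $s$ holds in $y$. Define the two relations as follows.

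- $R_1(t,y)$: the set $Y$ is infinite, and no interval throughout which $t$ satisfies $c_1\vee c_2$ contains two elements of $Y$.
- $R_2(t,y)$: for infinitely many non-halting blocks $n$, the set $Y$ contains exactly one member of at least one of the three pairs
$$(s_n,\ s_{n+1}),\qquad (s_n+u_n^j+\delta_n^j,\ \ s_{n+1}+u_{n+1}^j)\quad(j=1,2).$$

The position $s_n+u_n^j$ is the first position of block $n$ at which $c_j$ fails. So $\kappa$, $R_1$ and $R_2$ are expressible in MSO, and hence in QPTL.

For $t\models\kappa$, the first half of $(*)$ holds iff the values $u_n^j$ are bounded. In one direction, an infinite ultimately periodic set has bounded gaps. In the other, if $K$ is a bound, take $Y$ to be the multiples of $K+1$.

Suppose that $M$ halts, with all counter values at most $K$. Let $t$ repeat this run forever, with $s_n=(n+K+2)!$. For every $p\geq1$ and all large non-halting $n$, the members of each of the three pairs are congruent modulo $p$. An ultimately periodic set therefore separates only finitely many of the pairs, and $(*)$ holds.

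Conversely, let $t\models\kappa$ satisfy $(*)$, and let $K$ bound its counter values. Apply the second half of $(*)$ with $Y$ equal to each of the finitely many residue classes modulo $K+2$. For all large non-halting $n$, the members of each pair are then congruent modulo $K+2$. Subtracting the first congruence from the other two gives

$$u_n^j+\delta_n^j\equiv u_{n+1}^j \pmod{K+2}.$$

Both sides lie in $\{0,\ldots,K+1\}$, so they are equal. Hence the blocks after a sufficiently late halting block, up to and including the next halting block, form a halting run of $M$ from its initial configuration. The constructed formula is therefore satisfiable iff $M$ halts. ∎
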